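# A Short Proof of the Bisimulation Theorem for Synchronised Gradual Classical Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arisaka's gradual classical logic extends propositional logic with a connective that joins an object to an attribute. A formula receives a truth value only after it has been rewritten into a normal form. The main theorem on the logic says that this value depends neither on the order of rewriting nor on certain rearrangements of the formula. I prove that theorem in full, for the synchronised valuation frames for which it was stated, by letting each formula denote a set of natural numbers. The proof comes down to four identities between sets. It also follows that validity over these frames is coNP-complete. For the variant of the logic without synchronisation, I show that the analogous theorem is false.

## 1. Introduction

I give a short proof that the semantics of gradual classical logic is well defined. The logic is due to Arisaka [1, 2]. Its one new connective is $\gtrdot$, and $\mathsf{Hat}\gtrdot\mathsf{Green}$ says that there is a hat and that it has the attribute of being green. Attributes may have attributes in turn, as in $\mathsf{Hat}\gtrdot(\mathsf{Brooch}\gtrdot\mathsf{Green})$. Truth values are given directly only to such chains and to their conjunctions and disjunctions. Any other formula must first be brought into that shape by nine reduction rules, and different orders of reduction can yield different results.

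The Bisimulation Theorem [2, Theorem 2] states that all these results have the same value. It states moreover that the value survives a prior use of any rule in either direction, or of idempotence, commutativity or associativity, anywhere inside the formula. Normalisation [2, Corollary 1], and with it the consistency of the logic, rests on this theorem.

The proof in [2] first establishes the Boolean laws for normal forms, by way of a negation procedure and disjunctive normal forms. It then matches reductions against one another for fifteen pairs of formulas, in a three-tier induction whose measure is checked with a Java program. The precursor [1] follows the same overall plan, and I know of no proof outside these two works.

The proof below never compares two reductions. In $\mathsf{Hat}\gtrdot(\mathsf{Brooch}\gtrdot\mathsf{Green})$, say that the hat is at level 0, the brooch at level 1 and the colour at level 2. The *synchronisation condition* on valuation frames makes the truth of a literal depend only on its level. We may therefore try the following reading for arbitrary formulas:

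> $A\gtrdot B$ holds at level $n$ if and only if $A$ holds at level $n$ and $B$ holds at level $n+1$.

This reading agrees with the given semantics on normal forms, and every rule preserves it. The theorem follows from these two facts.

The reading itself is borrowed: it is that of von Wright's temporal connective "and next" [6]. Levels already appear, for normal forms, in the decision procedure of [2, Section 4]. Also, [2, Section 3.1] remarks that a direct valuation could be given, without giving one. The contribution here is to identify $\gtrdot$ with "and next" and to use this in place of the bisimulation.

### 1.1. Structure of this work

No result of [1, 2] is used in the proofs. The material is arranged as follows.

- Formulas and reduction rules (Section 2).
- The semantics, and the proof of the Bisimulation Theorem and of normalisation (Section 3).
- The complexity of validity (Section 4).
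- A comparison with the original proof, and a counterexample for the unsynchronised variant (Section 5).
- The connection to temporal logic (Section 6).

## 2. Gradual Classical Logic: Logical Particulars

This section recalls the language and the rules of [2].

### 2.1. Formulas

Let $\mathcal A$ be a countably infinite set of literals, divided into complementary pairs $\{a,a^c\}$ with $(a^c)^c=a$. Put $\mathcal S=\mathcal A\cup\{\top,\bot\}$, with $\top^c=\bot$ and $\bot^c=\top$. The letter $s$ ranges over $\mathcal S$. Formulas are generated by
$$F::=s\mid \neg F\mid F\wedge F\mid F\vee F\mid F\gtrdot F .$$
The connective $\gtrdot$ associates to the right. We write $\circ$ for either of $\wedge,\vee$, and $\bar\circ$ for the other.

**Definition 1 (Unit chain expansion).** A *unit chain* is a formula $s_0\gtrdot s_1\gtrdot\dots\gtrdot s_k$, where for convenience we allow $k=0$. A formula is in *unit chain expansion* if it is built from unit chains by $\wedge$ and $\vee$.

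### 2.2. Reductions and exchanges

The nine reduction rules, numbered as in [2], are listed below. Here $A,B,C$ are arbitrary formulas. In a line with two labels, the first belongs to $\circ=\wedge$ and the second to $\circ=\vee$.

$$
\begin{array}{lrcl}
(\neg1) & \neg s&\mapsto& s^c\\
(\neg2,\neg3) & \neg(A\circ B)&\mapsto&\neg A\mathbin{\bar\circ}\neg B\\
(\neg4) & \neg(s\gtrdot B)&\mapsto& s^c\vee(s\gtrdot\neg B)\\
({\gtrdot}1) & (A\gtrdot B)\gtrdot C&\mapsto&(A\gtrdot C)\wedge\big((A\gtrdot B)\vee(A\gtrdot(B\gtrdot C))\big)\\
({\gtrdot}2,{\gtrdot}3) & (A\circ B)\gtrdot C&\mapsto&(A\gtrdot C)\circ(B\gtrdot C)\\
({\gtrdot}4,{\gtrdot}5) & A\gtrdot(B\circ C)&\mapsto&(A\gtrdot B)\circ(A\gtrdot C)
\end{array}
$$

A *reduction step* applies a rule, from left to right, to any one occurrence of a sub-formula. We denote by $\mathcal F(F)$ the set of formulas in unit chain expansion that can be reached from $F$ in zero or more steps.

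**Definition 2 (Exchange).** The *basic pairs* are the nine pairs formed by the two sides of a rule, together with the six pairs
$$(A\circ A,\ A),\qquad (A\circ B,\ B\circ A),\qquad (A\circ(B\circ C),\ (A\circ B)\circ C).$$
An *exchange* replaces an occurrence of either member of a basic pair, anywhere in a formula, by the other member.

These are exactly the fifteen pairs of [2, Theorem 2]. Every reduction step is an exchange.

## 3. Mathematical mappings: from formulas to sets of levels

Throughout, $\mathbb N$ contains $0$, and $\mathcal S^*$ is the set of finite sequences over $\mathcal S$, including the empty sequence.

### 3.1. Development of semantics

**Definition 3 (Valuation frame).** A *valuation frame* is a pair $\mathfrak M=(\mathsf I,\mathsf J)$. The map $\mathsf I:\mathcal S^*\times\mathcal S\to\{0,1\}$ satisfies the following for all $\sigma,\tau\in\mathcal S^*$ and all $s$:

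- $\mathsf I(\sigma,\top)=1$;
- $\mathsf I(\sigma,s^c)=1-\mathsf I(\sigma,s)$ (complementation);
- $\mathsf I(\sigma,s)=\mathsf I(\tau,s)$ whenever $\sigma$ and $\tau$ have the same length (synchronisation).

The map $\mathsf J$ is determined by $\mathsf I$ through
$$\mathsf J(s_0\dots s_k)=\min_{0\le i\le k}\mathsf I(s_0\dots s_{i-1},\,s_i).$$

This is the formulation of [1]. In [2], complementation is required only on a domain of discourse $D(\sigma)\subseteq\mathcal S$, which is closed under complements and is assumed to contain the literals being evaluated. That makes no difference. If a pair $\{a,a^c\}$ lies in no $D(\sigma)$ with $\sigma$ of length $n$, give its two members fixed opposite values at all such $\sigma$. The result is a frame as above, and no value in use has changed. Conversely, a frame as above is one in the sense of [2] with $D(\sigma)=\mathcal S$.

**Definition 4 (Valuation).** For formulas in unit chain expansion,
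$$
\begin{aligned}
[\mathfrak M\models s_0\gtrdot\dots\gtrdot s_k]&=\mathsf J(s_0\dots s_k),\\
[\mathfrak M\models A\wedge B]&=\min([\mathfrak M\models A],[\mathfrak M\models B]),\\
[\mathfrak M\models A\vee B]&=\max([\mathfrak M\models A],[\mathfrak M\models B]).
\end{aligned}
$$

### 3.2. Study on the semantics

An arbitrary formula $F$ is meant to take its value from the members of $\mathcal F(F)$. Is there always such a member, and do all members agree? We proceed in three steps:

1. we show that $\mathcal F(F)$ is never empty;
2. we attach to each formula a set of levels that no exchange alters;
3. we read the value of every member of $\mathcal F(F)$ off that set.

The Bisimulation Theorem needs only the last two steps. The first ensures that it is not vacuous.

#### 3.2.1. Every reduction ends in a unit chain expansion

We use the standard method of polynomial interpretations (see [3, Chapter 5]).

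**Proposition 1 (Termination).** *Every sequence of reduction steps is finite, and a formula that admits no step is in unit chain expansion. In particular, $\mathcal F(F)\neq\emptyset$ for every $F$.*

*Proof.* Define integer weights by
$$w(s)=2,\quad w(\neg A)=w(A)^2,\quad w(A\circ B)=w(A)+w(B)+1,\quad w(A\gtrdot B)=w(A)^2\,w(B).$$
All weights are at least $2$, and each operation is strictly increasing in each argument. So a step lowers the weight of the whole formula if the rule lowers the weight of the sub-formula it rewrites. With $x,y,z$ the weights of $A,B,C$, the required inequalities are
$$
\begin{array}{lrcl}
(\neg1)&4&>&2,\\
(\neg2,\neg3)&(x+y+1)^2&>&x^2+y^2+1,\\
(\neg4)&16y^2&>&4y^2+3,\\
({\gtrdot}1)&x^4y^2z&>&x^2z+x^2y+x^2y^2z+2,\\
({\gtrdot}2,{\gtrdot}3)&(x+y+1)^2z&>&x^2z+y^2z+1,\\
({\gtrdot}4,{\gtrdot}5)&x^2(y+z+1)&>&x^2y+x^2z+1.
\end{array}
$$
In $({\gtrdot}1)$ the left side is at least $4x^2y^2z$, and the right side is less than that. The others hold on expanding. Hence every sequence of steps is finite.

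Now suppose that $F$ admits no step. By induction, its proper sub-formulas are in unit chain expansion. If $F$ is $s$ or $A\circ B$, we are done. It cannot be $\neg A$, since one of $(\neg1)$–$(\neg4)$ would apply. If $F=A\gtrdot B$, then $A\in\mathcal S$ because $({\gtrdot}1)$–$({\gtrdot}3)$ do not apply, and $B$ is a unit chain because $({\gtrdot}4)$ and $({\gtrdot}5)$ do not apply. So $F$ is a unit chain. ∎

#### 3.2.2. Exchanges preserve the set of levels

For $X\subseteq\mathbb N$, write
$$\overline X=\mathbb N\setminus X,\qquad X'=\{n\in\mathbb N: n+1\in X\}.$$
The map $X\mapsto X'$ is a preimage map, so it commutes with intersection, union and complement.

**Definition 5 (Set of levels).** Fix a valuation frame $\mathfrak M$. Let $\|s\|$ be the set of $n\in\mathbb N$ such that $\mathsf I(\sigma,s)=1$ for $\sigma$ of length $n$. By synchronisation, the choice of $\sigma$ is immaterial. Extend this to all formulas by
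$$
\begin{aligned}
\|\neg A\|&=\overline{\|A\|},&\qquad \|A\wedge B\|&=\|A\|\cap\|B\|,\\
\|A\gtrdot B\|&=\|A\|\cap\|B\|',&\qquad \|A\vee B\|&=\|A\|\cup\|B\|.
\end{aligned}
$$

**Lemma 1 (Agreement).** *If $E$ is in unit chain expansion, then $[\mathfrak M\models E]=1$ if and only if $0\in\|E\|$.*

*Proof.* Unfolding Definition 5, we have $0\in\|s_0\gtrdot\dots\gtrdot s_k\|$ if and only if $i\in\|s_i\|$ for all $i\le k$. Since $s_0\dots s_{i-1}$ has length $i$, this says that $\mathsf J(s_0\dots s_k)=1$. Both definitions treat $\wedge$ and $\vee$ classically, so the claim passes from unit chains to $E$. ∎

**Lemma 2 (Invariance).** *If $G$ arises from $F$ by an exchange, then $\|F\|=\|G\|$.*

*Proof.* The set of a compound formula is determined by its connective and the sets of its immediate sub-formulas. It therefore suffices to show that the two members of each basic pair have the same set.

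For $(\neg1)$ this is the complementation condition. For $(\neg2)$ and $(\neg3)$ it is De Morgan's laws. For the six additional pairs it is the idempotence, commutativity and associativity of $\cap$ and $\cup$.

For the remaining rules, let $X,Y,Z$ be the sets of $A,B,C$, with $X=\|s\|$ in $(\neg4)$. Write intersection as juxtaposition, and read $\circ$ as $\cap$ or $\cup$. We need
$$
\begin{array}{lrcl}
(\neg4)&\overline{XY'}&=&\overline X\cup X(\overline Y)',\\
({\gtrdot}1)&(XY')Z'&=&(XZ')\,\big(XY'\cup X(YZ')'\big),\\
({\gtrdot}2,{\gtrdot}3)&(X\circ Y)Z'&=&(XZ')\circ(YZ'),\\
({\gtrdot}4,{\gtrdot}5)&X(Y\circ Z)'&=&(XY')\circ(XZ').
\end{array}
$$
Since $(\overline Y)'=\overline{Y'}$ and $(Y\circ Z)'=Y'\circ Z'$, the first, third and fourth lines are Boolean identities. In the second line, $YZ'\subseteq Y$ gives $X(YZ')'\subseteq XY'$, so both sides equal $XY'Z'$. ∎

#### 3.2.3. The value does not depend on the reduction

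**Theorem 1 (Bisimulation Theorem).** *Let $G$ arise from $F$ by finitely many exchanges, possibly none. Then, for every valuation frame $\mathfrak M$ as in Definition 3, every $E_1\in\mathcal F(F)$ and every $E_2\in\mathcal F(G)$,*
$$[\mathfrak M\models E_1]=[\mathfrak M\models E_2].$$
*The common value is $1$ if and only if $0\in\|F\|$.*

*Proof.* Reduction steps are exchanges, so $\|E_1\|=\|F\|=\|G\|=\|E_2\|$ by Lemma 2. Apply Lemma 1. ∎

Theorem 2 of [2] is the case of a single exchange.

**Corollary 1 (Normalisation and consistency).** *For every formula $F$ and every valuation frame $\mathfrak M$, the members of the non-empty set $\mathcal F(F)$ share one value, which we denote by $[\mathfrak M\models F]$. These values obey the classical truth tables for $\neg$, $\wedge$ and $\vee$. In particular, exactly one of $F$ and $\neg F$ has value $1$.*

*Proof.* The first claim is Proposition 1 together with Theorem 1 for $G=F$. The value is $1$ exactly when $0\in\|F\|$, so the truth tables follow from Definition 5. ∎

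The Boolean laws, which [2] has to establish before its Bisimulation Theorem, thus come out as a consequence.

## 4. Decidability

A formula is *valid* if it has value $1$ in every valuation frame. The upper bound stated in [2, Section 4] for deciding validity is EXPTIME. The sets of levels give the exact complexity.

**Proposition 2 (Complexity of validity).** *Validity over the frames of Definition 3 is coNP-complete.*

*Proof.* Choose one literal $a$ from each complementary pair, and introduce a propositional variable $p_{a,n}$ for each $n\in\mathbb N$. Define translations $t_n$ into classical propositional logic that fix $\top$ and $\bot$, commute with $\neg,\wedge,\vee$, and satisfy
$$t_n(a)=p_{a,n},\qquad t_n(a^c)=\neg p_{a,n},\qquad t_n(A\gtrdot B)=t_n(A)\wedge t_{n+1}(B).$$
Frames correspond bijectively to truth assignments, with $p_{a,n}$ true exactly when $n\in\|a\|$. By induction on $F$, the formula $t_n(F)$ is true exactly when $n\in\|F\|$. By Theorem 1, $F$ is therefore valid if and only if $t_0(F)$ is a tautology.

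The set of classical propositional tautologies is coNP-complete [4]. As $t_0$ is computable in polynomial time, validity lies in coNP. It is coNP-hard because, on classical formulas over the chosen literals, $t_0$ merely renames variables. ∎

## 5. Analysis

This section compares the two proofs and then turns to the second semantics proposed in [2].

### 5.1. Comparison with the original proof

Lemmas 1 and 2 replace the negation procedure, the normal form computations, the bisimulation and the computer check. They also avoid two steps of the original proof that do not hold as written.

First, that proof asserts $\mathcal F(F)=\mathcal F(G)$ when $F$ and $G$ differ by an exchange. This fails for $a\wedge b$ and $b\wedge a$, which are distinct and irreducible. Lemma 2 supplies a quantity that is invariant.

Second, its induction uses reciprocals of occurrence counts, and is justified by an order-preserving map from such numbers into $\mathbb N$. No such map exists on $1,\frac12,\frac13,\dots$. Theorem 1 needs no induction measure, and Proposition 1 settles termination separately.

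### 5.2. The interpretation without synchronisation

Section 5.2 of [2] proposes a different logic, in which an attribute may be true of one object and false of another at the same level. Analogues of Theorem 1 and of normalisation are stated for it [2, Theorem 4 and Corollary 2]. I do not prove these, because they are false.

Only a small part of that logic is needed to see this. Let $a,b,p,q$ be literals from four different complementary pairs, and put $H=\{a,\ b,\ a\wedge b\}$. Rule $({\gtrdot}4)$ is retained for arbitrary $A,B,C$. Rule $({\gtrdot}3)$ is replaced by a rule that has the instance
$$(a\vee b)\gtrdot C\ \mapsto\ \bigvee_{h\in H}(h\gtrdot C).\tag{$*$}$$
The three members $h\in H$ determine three distinct contexts $\tau_h$. For a literal $r$, the formula $h\gtrdot r$ is true exactly when $h$ is true and $\mathsf I(\tau_h,r)=1$. No condition relates the values of $\mathsf I$ at different contexts. Conjunctions and disjunctions of these formulas are normal forms, called unit graph expansions, and are evaluated classically.

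**Proposition 3 (Failure of normalisation in the variant).** *In the logic of [2, Section 5.2], the formula $F=(a\vee b)\gtrdot(p\wedge q)$ reduces to two unit graph expansions whose values differ in some frame.*

*Proof.* Applying $(*)$ and then $({\gtrdot}4)$ to each disjunct gives
$$E_1=\bigvee_{h\in H}\big((h\gtrdot p)\wedge(h\gtrdot q)\big).$$
Applying $({\gtrdot}4)$ and then $(*)$ to each conjunct gives
$$E_2=\Big(\bigvee_{h\in H}(h\gtrdot p)\Big)\wedge\Big(\bigvee_{h\in H}(h\gtrdot q)\Big).$$
Take every domain of discourse to be $\mathcal A$. Make $a$ and $b$ true, make $p$ true at $\tau_a$ only, and make $q$ true at $\tau_b$ only. Give complements the opposite values, and choose all other values arbitrarily subject to complementation.

No context makes both $p$ and $q$ true, so $E_1$ has value $0$. Both $a\gtrdot p$ and $b\gtrdot q$ are true, so $E_2$ has value $1$. ∎

This contradicts [2, Corollary 2]. It also contradicts [2, Theorem 4], applied to $F$ and its reduct by $({\gtrdot}4)$. In everyday terms, a shop with a green hat and a large shirt need not stock anything that is both green and large.

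## 6. Conclusion

Over synchronised frames, gradual classical logic has a compositional semantics in which each of the fifteen basic pairs is an identity between sets. The Bisimulation Theorem, consistency and decidability follow from it. Without synchronisation, the rules proposed in [2] have to be amended before every formula can have a well-defined value.

### 6.1. Connection to temporal logic

If levels are read as moments of discrete time, $A\gtrdot B$ becomes von Wright's "$A$ and next $B$" [6]. In the notation of linear temporal logic this is $A\wedge\mathsf X B$. Conversely, $\mathsf X B$ is expressed by $\top\gtrdot B$. By Theorem 1, synchronised gradual classical logic is thus a notational variant of the fragment of linear temporal logic whose only temporal operator is $\mathsf X$. Under this identification, Proposition 2 corresponds to the known NP-completeness of satisfiability for that fragment (see [5]), and its proof is the usual one of indexing variables by time.
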